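\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nf}{\mathcal{N}_f}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\begin{center}
\textbf{\LARGE Nested Inequalities and the Computation\\[4pt] of Divergence Measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Five of the eleven divergence measures in Taneja's nested inequalities can be evaluated on product distributions one coordinate at a time. The other six, including the Jensen--Shannon divergence, are sums over exponentially many outcomes. We ask which $f$-divergences between positive rational product distributions can be computed to $m$ binary places in time polynomial in $m$ and the input length. The generator $f$ may be any convex function computable in polynomial time. Assuming the randomized exponential time hypothesis in its almost-everywhere form, we prove that such an algorithm exists if and only if, for bounded likelihood ratios, the divergence is enclosed by a geometrically converging sequence of nested inequalities whose terms are polynomial-size combinations of Chernoff coefficients of complex order. An equivalent condition is that the Fourier coefficients of $f(e^t)$, after a smooth cutoff, are sparse. Sufficiency needs no complexity hypothesis. It gives all eleven measures and their 55 differences to relative error $2^{-m}$ in deterministic polynomial time. On the other side, a single point at which $f$ is not differentiable excludes a polynomial algorithm unless $\mathrm{NP}=\mathrm{RP}$.
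\end{abstract}

\section{Introduction}

Let
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^n p_i=1\Big\},\qquad n\ge2 .
\]
For a convex function $f$ on $(0,\infty)$ with $f(1)=0$, and for a complex number $s$, the \textit{$f$-divergence} of Csisz\'ar \cite{csi} and the \textit{Chernoff coefficient} of order $s$ are
\[
C_f(P\|Q)=\sum_{i=1}^n q_i f\Big(\frac{p_i}{q_i}\Big),\qquad
B_s(P\|Q)=\sum_{i=1}^n p_i^{s}q_i^{1-s}.
\]
We divide the eleven $f$-divergences of Taneja \cite{tan} into two groups.

\medskip\noindent
\textbf{$\bullet$ Measures given by Chernoff coefficients}
\begin{gather*}
h=1-B_{1/2},\qquad K_0=B_{3/2}-2B_{1/2}+B_{-1/2},\qquad \Psi=B_2+B_{-1}-2,\\
F=\tfrac12\big(B_{5/2}-2B_{1/2}+B_{-3/2}\big),\qquad
J=\partial_sB_s\big|_{s=1}-\partial_sB_s\big|_{s=0}.
\end{gather*}

\noindent
\textbf{$\bullet$ The remaining measures}
\begin{gather*}
\Delta=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i},\qquad
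T=\sum_i\frac{p_i+q_i}{2}\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}},\qquad I=\tfrac14J-T,\\
M_3=1-\sum_i\frac{\sqrt{p_i}+\sqrt{q_i}}{2}\sqrt{\frac{p_i+q_i}{2}},\qquad
M_1=\tfrac12h-M_3,\qquad M_2=h-M_3 .
\end{gather*}
Here $\Delta$ is the triangular discrimination and $I$ is the Jensen--Shannon divergence. In \cite{tan} these measures are arranged in the chain
\begin{equation}\label{chain}
\tfrac14\Delta\le I\le 4M_1\le\tfrac43M_2\le h\le4M_3\le\tfrac18J\le T\le\tfrac18K_0\le\tfrac1{16}\Psi\le\tfrac1{16}F .
\end{equation}
Its 55 differences again have convex generators. Comparing the differences gives sharper bounds, such as the upper bound in
\begin{equation}\label{sand}
\tfrac14h\le M_3\le\tfrac1{128}(K_0+24h).
\end{equation}

Chernoff coefficients multiply over independent coordinates. The two outer terms of (\ref{sand}) are therefore easy to evaluate on product distributions, while the sum in the middle has exponentially many terms. Two questions arise. When can a bound of this kind be refined until it determines the middle term to any precision? And can a divergence be easy to compute for any other reason?

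\subsection{Product Distributions}

A \textit{product pair} consists of $P=P_1\times\dots\times P_k$ and $Q=Q_1\times\dots\times Q_k$, where $P_l,Q_l\in\Gamma_{n_l}$ have rational entries. Its \textit{length} $\ell$ is the number of bits in the list of these entries. Every outcome has probability at least $2^{-\ell}$ under $P$ and under $Q$. The pair is \textit{binary} if all $n_l=2$.

We call $C_f$ \textit{tractable} if a deterministic algorithm computes it on product pairs, with error at most $2^{-m}$, in time $\poly(\ell+m)$. This takes the place of exact computation when the values are irrational. For the variational distance, whose value has a known denominator of $O(\ell)$ bits, the two notions agree.

\medskip\noindent
\textbf{Standing assumption.} The generator $f$ is convex, $f(1)=0$, and $f$ is computable in polynomial time: at a positive rational of bit length $\ell$ it can be evaluated with error $2^{-m}$ in time $\poly(\ell+m)$. Constants $c,C>0$ and polynomials may depend on $f$ and may change from line to line.

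\medskip
For lower bounds we use the exponential time hypothesis \cite{ip} in its randomized, almost-everywhere form. Formulas have no repeated clauses.

\medskip\noindent
\textbf{Hypothesis (ETH).} \textit{There is $c_0>0$ with the following property. Every randomized algorithm running in time $O(2^{c_0d})$ on 3-CNF formulas with $d$ variables fails, for all sufficiently large $d$, to decide their satisfiability with error probability at most $1/3$.}

\medskip
We need ``all sufficiently large $d$'' because an arbitrary generator may be irregular only at widely separated scales.

\subsection{Earlier Results}

Bhattacharyya et al.\ \cite{bha} proved that the variational distance between product distributions is \#P-complete, in contrast with the Hellinger, $\chi^2$ and Kullback--Leibler divergences. Murtagh and Vadhan \cite{mv} proved a related hardness result for composition in differential privacy. Approximations with relative error $\varepsilon$, in time polynomial in $1/\varepsilon$, are known for the variational distance \cite{fgjw,fll}. They are also known for several other divergences, including $I$, on suitable Ising models \cite{ff}. Cruz, Calmon and Yu \cite{ccy} characterized the $f$-divergences that obey an exact tensorization formula.

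Our algorithm is built from known ideas. Integral representations of $I$ and $\Delta$ through Chernoff coefficients of complex order follow from \cite{ft,vz}. Exponential sums and characteristic functions are used to evaluate functions of independent sums in \cite{ld,zdw}. Sparse Fourier series are recovered by aliasing modulo primes in \cite{iwen}. The effect of smoothness on the cost of integration is studied in \cite{kmrz}.

The main new point is the converse, which applies to each individual generator without any assumption on its form. We know of no earlier necessary and sufficient condition in this generality.

\subsection{Sparse Generators}

Write $e(u)=\exp(2\pi\ii u)$. Let $\omega(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$, extended by $0$ on the left and by $1$ on the right, and put $\chi(u)=\omega(4-12|u|)$. Then $\chi=1$ for $|u|\le\frac14$ and $\chi=0$ for $|u|\ge\frac13$. This standard cutoff satisfies $|\chi^{(k)}|\le(Ck^2)^k$ for $k\ge1$. Integrating by parts about $c\sqrt{|\zeta|}$ times gives
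\begin{equation}\label{pw}
\Big|\int\chi(u)e^{\zeta u}\,du\Big|\le C\exp\big(|\re\zeta|-c\sqrt{|\zeta|}\big),\qquad \zeta\in\mathbb C .
\end{equation}

For integers $R,m\ge1$, define a function of period one, and a count of its large Fourier coefficients, by
\[
\psi_R(u)=\chi(u)f(e^{4Ru})=\sum_{j\in\mathbb Z}a_je(ju)\quad(|u|\le\tfrac12),\qquad
\Nf(R,m)=\#\{j:|a_j|\ge2^{-m}\}.
\]
We call $f$ \textit{sparse} if, for some $C$, we have $\Nf(R,m)\le(R+m)^C$ for all $R,m$. This restricts the number of large coefficients and leaves their positions free.

If $|\ln(p_i/q_i)|\le R$ for all $i$, the definition gives
\begin{equation}\label{series}
C_f(P\|Q)=\sum_j a_j\,B_{\ii\pi j/(2R)}(P\|Q),\qquad |B_{\ii\pi j/(2R)}|\le1 .
\end{equation}
The series converges absolutely by the first of the following two lemmas.

\begin{lemma}\label{size}
There is a polynomial $\beta=\beta(R)$, with positive integer values, such that $|f|$ and its Lipschitz constant are at most $2^\beta$ on $[e^{-R},e^R]$, and $|a_j|\le2^\beta/(1+j^2)$. Consequently
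\begin{equation}\label{tail}
\sum_j|a_j|\le2^{\beta+2},\qquad \Nf(R,m)\le2^{\beta+m+1},\qquad
\sum_{|a_j|<2^{-m}}|a_j|\le2^{3+(\beta-m)/2}.
\end{equation}
\end{lemma}

\begin{proof}
The running time for $f$ bounds the length of its output, so $|f(2^{\pm n})|\le2^{\poly(n)}$. By convexity, the slopes of $f$ on $[2^{-n},2^n]$ lie between those of the chords over $[2^{-n-1},2^{-n}]$ and $[2^n,2^{n+1}]$. This bounds $f$ and $f'$. It also bounds the total variation of $f'$, which is monotone. Hence $\psi_R'$ has variation $2^{\poly(R)}$, and two integrations by parts bound $a_j$. For the last inequality, split the sum at $|j|=\lceil2^{(\beta+m)/2}\rceil$.
\end{proof}

\begin{lemma}\label{two}
Let $G$ be a function on an interval of positive numbers containing $[\frac12,2]$. For $x<1<y$ put
\[
G[x,y]=\frac{(y-1)G(x)+(1-x)G(y)}{y-x}-G(1).
\]
Let $G^\circ$ be $G$ minus the affine function that agrees with it at $1$ and $2$. Then
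\[
G^\circ(x)=(2-x)\,G[x,2],\qquad
G^\circ(y)=(2y-1)\,G[\tfrac12,y]-2(y-1)\,G^\circ(\tfrac12).
\]
\end{lemma}

\begin{proof}
The bracket vanishes on affine functions, so $G[x,y]=G^\circ[x,y]$. Take first $y=2$ and then $x=\frac12$.
\end{proof}

Our aim is to show that sparsity answers both questions raised above: the first unconditionally, and the second under ETH.

\section{Nested Inequalities}

A \textit{Chernoff sum of size $r$} is a measure $\re\sum_{l=1}^{r}c_lB_{s_l}$, where $c_l,s_l$ are complex constants with $|c_l|\le2^r$ and $|\re s_l|\le r$.

\begin{theorem}\label{main}
Under the standing assumption, consider the following statements.
\begin{enumerate}
\item[(a)] $C_f$ is tractable.
\item[(b)] $C_f$ is tractable on binary product pairs.
\item[(c)] There is $C$ such that, for every $R$, there are Chernoff sums $L_m,U_m$ of size at most $(R+m)^C$ with
\begin{equation}\label{nested}
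L_1\le L_2\le L_3\le\dots\le C_f\le\dots\le U_3\le U_2\le U_1,\qquad U_m-L_m\le2^{-m},
\end{equation}
for all $n$ and all $P,Q\in\Gamma_n$ satisfying $\max_i|\ln(p_i/q_i)|\le R$.
\item[(d)] $f$ is sparse.
\end{enumerate}
Then $(c)\Leftrightarrow(d)\Rightarrow(a)\Rightarrow(b)$. If ETH holds, all four statements are equivalent.
\end{theorem}

\begin{proof}
The implication $(a)\Rightarrow(b)$ is immediate. We take the others in turn.

\medskip\noindent
\textbf{1. For $(d)\Rightarrow(c)$:} Keep the terms of (\ref{series}) with $|a_j|\ge2^{-(\beta+4m+10)}$, and let $S_m$ be the real part of their sum. By (\ref{tail}), $|S_m-C_f|\le\varepsilon_m:=4^{-m-1}$. Put $L_m=S_m-2\varepsilon_m$ and $U_m=S_m+2\varepsilon_m$. These are Chernoff sums of polynomial size, since $B_0=1$ and $f$ is sparse. Moreover
\[
L_m\le C_f-\varepsilon_m\le C_f-3\varepsilon_{m+1}\le L_{m+1}.
\]
The upper bounds are nested in the same way, and $U_m-L_m=4^{-m}$.

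\medskip\noindent
\textbf{2. For $(c)\Rightarrow(d)$:} Given $R$ and $m$, use (\ref{nested}) with range $2R$ and index $m'=m+3R+5$. Let $g(x)=\re\sum c_lx^{s_l}$ be the generator of $L_{m'}$, and put $G=f-g$.

The pair $P=Q$ gives $|G(1)|\le2^{-m'}$. The pair in $\Gamma_2$ with likelihood ratios $x<1<y$ then gives $|G[x,y]|\le2^{1-m'}$. By Lemma \ref{two},
\[
|G^\circ(x)|\le12e^{2R}2^{-m'}\le2^{-m-1}\qquad(|\ln x|\le2R).
\]
Add the affine function $G-G^\circ$ to $g$, and write real parts by means of conjugates. On this range, $f$ is then within $2^{-m-1}$ of a sum $\sum_{l\le r}c_lx^{s_l}$ with $r=\poly(R+m)$, $|c_l|\le2^r$ and $|\re s_l|\le r$. Now (\ref{pw}) yields
\[
|a_j|\le2^{-m-1}+C2^re^{4Rr}\sum_{l\le r}\exp\Big(-c\sqrt{|2\pi j-4R\im s_l|}\Big).
\]
Thus $|a_j|<2^{-m}$ unless $j$ is within distance $\poly(R+m)$ of one of the $r$ numbers $2R\im s_l/\pi$. Hence $f$ is sparse.

\medskip\noindent
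\textbf{3. For $(d)\Rightarrow(a)$:} Take $R=\ell$. We must locate the large coefficients, whose indices may be exponentially large. Put
\[
\Omega=2^{\beta+m+4},\qquad \varepsilon=\frac{2^{-m}}{8\Omega},\qquad
\eta=\frac{\varepsilon}{128\,\Omega},\qquad m^*=5\beta+6m+42 .
\]
Let $\Lambda=\{j:|a_j|\ge2^{-m^*}\}$. Sparsity supplies a known bound $r=\poly(\ell+m)$ for $|\Lambda|$. By Lemma \ref{size},
\[
\sum_{j\notin\Lambda}|a_j|\le\eta,\qquad \sum_{|j|>\Omega}|a_j|\le2^{-m-3}.
\]
For each of the first $2rm^*+1$ primes $p$, each residue $b$ modulo $p$, and $u\in\{0,1/(4\Omega)\}$, compute with error $\eta$
\[
A_{p,b}(u)=\frac1p\sum_{l=0}^{p-1}\psi_R\Big(u+\frac lp\Big)e\Big(-\frac{bl}p\Big)
=\sum_{j\equiv b\ (\mathrm{mod}\ p)}a_je(ju).
\]
This takes polynomial time.

Fix $j$ with $|j|\le\Omega$. For $j'\in\Lambda\setminus\{j\}$ we have $|j-j'|\le2^{m^*}$, so $j-j'$ has at most $m^*$ prime divisors. More than half of our primes therefore separate $j$ from all such $j'$. For those primes, the computed value of $A_{p,j}(u)$ is within $2\eta$ of $a_je(ju)$. This has two consequences.

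First, taking medians over $p$ of the real and imaginary parts of $A_{p,j}(0)$ gives $a_j$ with error at most $3\eta<\varepsilon$.

Second, if $|a_j|\ge\varepsilon$, then for a separating prime the computed values satisfy
\[
\Big|\frac{2\Omega}{\pi}\arg\frac{A_{p,j}(1/(4\Omega))}{A_{p,j}(0)}-j\Big|\le\frac1{32}.
\]
Form this multiple of the argument for every $(p,b)$ whose computed $A_{p,b}(0)$ has modulus at least $\varepsilon/2$. Round it to an integer, and discard values outside $[-\Omega,\Omega]$. The resulting set has polynomial size and contains every $j\in[-\Omega,\Omega]$ with $|a_j|\ge\varepsilon$.

Estimate the coefficients in this set by the medians, and replace all others by zero. The sum of the errors is at most $(2\Omega+1)\varepsilon+2^{-m-3}\le2^{-m-1}$. Insert the estimates in (\ref{series}) and use
\begin{equation}\label{fact}
B_s(P\|Q)=\prod_{l=1}^kB_s(P_l\|Q_l).
\end{equation}
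Each index $j$ has polynomially many bits, so the products can be evaluated to the required precision in polynomial time.

\medskip\noindent
\textbf{4. For $(b)\Rightarrow(d)$ under ETH:} This is Theorem \ref{reverse} below, applied with a polynomial time bound.
\end{proof}

\subsection{Remark}\label{rem}

\begin{enumerate}
\item Part 3 applies to a generator that is not sparse, provided that a bound $r\ge\Nf(\ell,m^*)$ is supplied. Its running time is then $\poly(\ell+m+r)$.
\item Independence was used only in (\ref{fact}). For two Markov chains with positive rational tables listed at every step, $B_s$ is given by a product of matrices. For two such Bayesian networks on a common graph, whose moral graph has bounded treewidth, it is given by variable elimination. Thus (d) gives a polynomial algorithm for these models also.
\end{enumerate}

\section{Reverse Inequality}

We now bound $\Nf$ by the cost of computing $C_f$. The idea is to use the frequencies of $\psi_R$ as candidate solutions of a Boolean formula. A random map sends each frequency to a point of a torus. A product of two-point factors then suppresses every frequency whose image does not encode a satisfying assignment. The divergence detects whether anything is left.

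Encoding satisfiability in products of sparse polynomials goes back to Plaisted \cite{pla}. We also use interpolation as in \cite{val}, pairwise independent hashing as in \cite{vv}, and a quantitative form of the random evaluation argument of \cite{sch}.

In this section the \textit{oracle} returns $C_f$, with error $2^{-m}$, on a binary product pair of length $\ell$. Such a call is counted as $\ell+m$ steps.

\begin{lemma}\label{sim}
Let $c_l,c_l'\in\mathbb C$ and $\theta_l\in\mathbb R$, $1\le l\le k$, have modulus at most $7$ and be available to any requested precision. With the oracle, the number
\begin{equation}\label{V}
\sum_ja_j\prod_{l=1}^k\big(c_l+c_l'\,e(j\theta_l)\big)
\end{equation}
can be computed with error $2^{-b}$ in time $\poly(R+k+b)$.
\end{lemma}

\begin{proof}
We enlarge the class of computable sums in four steps. Each step uses polynomially many sums from the previous one and magnifies errors by at most $2^{\poly}$, where the polynomial is in the length of its data. Polynomial working precision therefore suffices.

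\medskip\noindent
\textbf{1. A free scale factor.} Let $X_1,\dots,X_k$ be independent positive random variables of mean one. Suppose that each is defined on two points, with rational values and positive rational probabilities. Take these probabilities as $Q_l$, and their products with the values as $P_l$. Then $C_f(P\|Q)=\E f(X_1\cdots X_k)$.

For rational $\lambda>0$, put $G_l(x)=\E f(xX_1\cdots X_{l-1})$. Since $\E X_l=1$,
\[
\E f(\lambda X_1\cdots X_k)
=f(\lambda)+\sum_{l=1}^k\big(\E G_l(\lambda X_l)-G_l(\lambda)\big)
=f(\lambda)+\sum_{l=1}^k\big(\E G_l^\circ(\lambda X_l)-G_l^\circ(\lambda)\big).
\]
Each $G_l[x,y]$ is a difference of two oracle values. One is $G_l(1)$, and the other is obtained by appending a variable of mean one with values $x,y$. Lemma \ref{two} then gives $G_l^\circ$ at any positive rational. So the left side is computable.

\medskip\noindent
\textbf{2. Positive weights.} Consider
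\begin{equation}\label{gen}
\sum_{\sigma\in\{0,1\}^k}\Big(\prod_{l}w_{l,\sigma_l}\Big)f\Big(\prod_lx_{l,\sigma_l}\Big)
\end{equation}
with positive rational weights $w_{l,\sigma}$ and points $x_{l,\sigma}$. In each coordinate, divide the weights by their sum and the points by their weighted mean. This reduces (\ref{gen}) to Step 1, with $\lambda$ the product of the means.

\medskip\noindent
\textbf{3. Complex weights.} A number with rational real and imaginary parts is the value at $z=\ii$ of a cubic in $z$ with positive rational coefficients. Replace each weight by such a cubic. Then (\ref{gen}) is a polynomial in $z$ of degree at most $3k$. Evaluate it at $z=1,\dots,3k+1$ by Step 2, and interpolate to $z=\ii$. The Lagrange coefficients are at most $2^{\poly(k)}$.

By the bounds on $f$ in Lemma \ref{size}, irrational weights and points may be rounded to polynomially many bits. We can thus compute
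\begin{equation}\label{int}
\int f(e^{4Ru})\,d\mu(u)
\end{equation}
whenever $\mu$ is a convolution of $k$ complex two-point measures on $\mathbb R$, with bounded weights and with points of size $O(k)$.

\medskip\noindent
\textbf{4. The cutoff.} Let $\mu$ be the convolution of the measures $c_l\delta_0+c_l'\delta_{\theta_l}$. It has support in $[-7k,7k]$ and total variation at most $14^k$. The number (\ref{V}) equals
\[
\int\psi_R\,d\mu=\sum_{|n|\le7k}\int\chi(u-n)f(e^{4R(u-n)})\,d\mu(u).
\]
On $[-14k,14k]$, expand $\chi$ in its Fourier series of period $30k$. By (\ref{pw}), $\poly(k+b')$ terms give uniform error $2^{-b'}$. Their coefficients are obtained to the same accuracy from Riemann sums with polynomially many points, since the aliasing error is again a tail of the series. Take $b'=\poly(R+k+b)$ large enough to absorb the sizes of $f$ and $\mu$.

Translating a convolution of two-point measures, or multiplying it by a character $e(\xi u)$, gives another such convolution. Every resulting term is therefore of the form (\ref{int}).
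\end{proof}

Let $\|\theta\|$ denote the distance from $\theta$ to the nearest integer. Let $\Phi$ be a formula with $d$ variables and three literals in each clause, repetitions being allowed. For $z\in(\mathbb R/\mathbb Z)^d$, give the $v$-th variable the value $z_v$ and its negation the value $\frac14-z_v$. The \textit{forms} of $\Phi$ are the following affine functions of $z$:
\begin{itemize}
\item $4z_v$ and $z_v-\frac18$, for each variable;
\item the sum of the three literal values minus $\frac12$, for each clause.
\end{itemize}

\begin{lemma}\label{code}
\textup{(i)} If $x\in\{0,1\}^d$ satisfies $\Phi$ and $\|z_v-x_v/4\|\le1/200$ for all $v$, then every form $\theta$ has $\|\theta(z)\|\le0.27$.

\textup{(ii)} If $\Phi$ is unsatisfiable, then for every $z$ some form has $\|\theta(z)\|\ge0.28$.
\end{lemma}

\begin{proof}
In (i), the three kinds of forms are bounded by $0.02$, $0.13$ and $0.25+0.015$ respectively.

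For (ii), suppose that all forms are below $0.28$. From $\|4z_v\|<0.28$ we get $\|z_v-x_v/4\|<0.07$ for some $x_v\in\{0,1,2,3\}$. The values $2$ and $3$ would give $\|z_v-\frac18\|>0.305$, so $x\in\{0,1\}^d$. A clause that is false under $x$ would have a form exceeding $0.5-0.21=0.29$. Hence $x$ satisfies $\Phi$.
\end{proof}

The next theorem uses no complexity hypothesis.

\begin{theorem}\label{test}
There is a randomized oracle algorithm with input $(\Phi,R,m)$ and running time $\poly(d+R+m)$ that never accepts an unsatisfiable $\Phi$. It accepts a satisfiable $\Phi$ with probability at least $\frac12$ whenever
\begin{equation}\label{many}
\Nf(R,m)\ge4\cdot100^d .
\end{equation}
\end{theorem}

\begin{proof}
Let $\kappa=O(d^3)$ be the number of forms. Put
\[
\nu=2(\beta+m+7),\qquad \gamma=2^{-m-2}(16\nu)^{-\nu},
\]
and choose a positive integer $D=\poly(R+m)$ with $2^{\beta+2+\nu}e^{-D}\le\gamma/4$.

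\medskip\noindent
\textbf{1. A filter.} Let $r$ be the least integer with $(57/59)^r\le1/(4\kappa D)$, and let $b=\lceil D\,(0.59)^{-r}\rceil$. Both are polynomially bounded in $\kappa D$. Define
\[
H(\theta)=\big(1-\sin^{2r}\pi\theta\big)^b\in[0,1].
\]
Since $\sin^2(0.27\pi)<0.57$ and $\sin^2(0.28\pi)>0.59$,
\begin{equation}\label{H}
H(\theta)\ge1-\frac1{2\kappa}\quad(\|\theta\|\le0.27),\qquad
H(\theta)\le e^{-D}\quad(\|\theta\|\ge0.28).
\end{equation}
We have $1-\sin^{2r}\pi\theta=\prod_{\zeta^r=1}(1-\zeta\sin^2\pi\theta)$, and
\begin{equation}\label{lin}
1-\zeta\sin^2\pi\theta=\frac\zeta4\big(e(\theta)-\zeta_1\big)\big(1-\zeta_2e(-\theta)\big),
\end{equation}
where $\zeta_1+\zeta_2=2-4/\zeta$ and $\zeta_1\zeta_2=1$. The numbers $\zeta_1,\zeta_2$ are given by the quadratic formula and have modulus at most $7$.

\medskip\noindent
\textbf{2. The algorithm.} Choose $w,\alpha\in[0,1]^d$ and $y\in[0,1]^\nu$ independently and uniformly. Only polynomially many of their binary digits will be read. Put
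\[
W(j)=\prod_{\text{forms }\theta}H\big(\theta(jw+\alpha)\big),\qquad
V=\sum_ja_jW(j)\prod_{l=1}^{\nu}\big(1+y_l\,e(j2^{-l})\big).
\]
Each $\theta(jw+\alpha)$ is an affine function of $j$ whose slope has modulus at most $4$. By (\ref{lin}), $V$ is a sum of the form (\ref{V}) with $2\kappa rb+\nu$ factors. Compute it with error $\gamma/8$ by Lemma \ref{sim}. Accept if the computed modulus exceeds $\gamma/2$.

\medskip\noindent
\textbf{3. For unsatisfiable $\Phi$:} Lemma \ref{code}(ii) and (\ref{H}) give $W(j)\le e^{-D}$ for all $j$. Hence $|V|\le2^{\beta+2+\nu}e^{-D}\le\gamma/4$, and the algorithm rejects.

\medskip\noindent
\textbf{4. For satisfiable $\Phi$:} The points $jw+\alpha$, $j\in\mathbb Z$, are uniform on the torus and pairwise independent. The box in Lemma \ref{code}(i) has volume $100^{-d}$. Count the $j$ with $|a_j|\ge2^{-m}$ whose points fall in this box. By (\ref{many}) the count has mean at least $4$, and its variance is at most its mean. By Chebyshev's inequality it is positive with probability at least $\frac34$.

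Fix such $w,\alpha$. By (\ref{H}), some $j$ has $|a_j|W(j)\ge2^{-m-1}$. The function
\[
g(u)=\sum_ja_jW(j)e(ju)
\]
therefore has $\max|g|\ge2^{-m-1}$. Also
\[
|g(u)-g(u')|\le2^\beta\sum_j\frac{\min(2,\,2\pi|j|\,|u-u'|)}{1+j^2}\le2^{\beta+5}|u-u'|^{1/2}.
\]
So $|g|\ge2^{-m-2}$ at some multiple of $2^{-\nu}$. Expanding the product in $V$ gives
\[
V=\sum_{\sigma\in\{0,1\}^\nu}g\Big(\sum_l\sigma_l2^{-l}\Big)\prod_ly_l^{\sigma_l}.
\]
Thus $V$ is a multilinear polynomial in $y$ with a coefficient of modulus at least $2^{-m-2}$.

Let $A,A'\in\mathbb C$ with $\max(|A|,|A'|)=1$, let $\varepsilon\le\frac12$, and let $t$ be uniform on $[0,1]$. Then $|A+A't|<\varepsilon$ has probability at most $4\varepsilon$. Indeed, the event is empty if $|A'|<\frac12$, and otherwise it is an interval of length at most $2\varepsilon/|A'|$.

Substitute $y_1,\dots,y_\nu$ one at a time, and apply this with $\varepsilon=1/(16\nu)$. At each substitution the largest coefficient shrinks by a factor of at most $16\nu$, except with probability $1/(4\nu)$. Hence $|V|\ge\gamma$ with conditional probability at least $\frac34$. The algorithm accepts with probability at least $\frac9{16}$.
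\end{proof}

\begin{theorem}\label{reverse}
Assume ETH. Suppose that a deterministic algorithm computes $C_f$ on binary product pairs, with error $2^{-m}$, in time $\tau(\ell+m)$, where $\tau$ is nondecreasing and $\tau(s)\ge s$. Then there is $C$ such that
\begin{equation}\label{rev}
\Nf(R,m)\le\tau\big((R+m)^C\big)^C\qquad\text{for all }R,m\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
Use the given algorithm as the oracle. If (\ref{many}) holds, then $d\le\beta+m+1$ by (\ref{tail}). The test of Theorem \ref{test} then takes at most $t(R,m)=\tau((R+m)^A)^A$ steps, for a fixed $A\ge1$.

Consider the following algorithm for formulas with $d$ variables. For every $(R,m)$ with $R+m\le2^{c_0d/4}$, run the test twice, abandoning any run that exceeds $2^{c_0d/4}$ steps. Accept if some run accepts. This takes time $O(2^{c_0d})$ and never accepts an unsatisfiable formula.

Suppose that (\ref{rev}) fails for every $C$. For large $C$, choose a pair $(R,m)$ violating it, and let $d$ be the largest integer satisfying (\ref{many}). Since $\Nf(R,m)>2^C$, we have $d\to\infty$ as $C\to\infty$. Moreover, for large $C$,
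\[
R+m\le t(R,m)\le\Nf(R,m)^{A/C}\le(400\cdot100^d)^{A/C}\le2^{c_0d/4}.
\]
Both runs for this pair are therefore completed. Every satisfiable formula with $d$ variables is accepted with probability at least $\frac34$. This holds for infinitely many $d$, contrary to ETH.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Particular Cases}

\subsection*{Group 1: Tractable Measures}

\begin{theorem}\label{eleven}
Suppose that $f$ satisfies the standing assumption and extends holomorphically to a sector $|\arg x|<\theta_0$, with $|f(x)|\le C(|x|+|x|^{-1})^C$ there. Then $C_f$ can be computed deterministically on product pairs, with \emph{relative} error $2^{-m}$, in time $\poly(\ell+m)$. The same holds for the models of Remark \ref{rem}. In particular, this applies to the eleven measures in (\ref{chain}) and to their 55 differences.
\end{theorem}

\begin{proof}
The function $f(e^t)$ is holomorphic in a strip and grows at most exponentially there. Cauchy's estimates and Leibniz's rule give $|\psi_R^{(k)}|\le e^{CR}(CRk^2)^k$. Integration by parts then gives
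\[
|a_j|\le\exp\big(CR-c\sqrt{|j|/R}\big).
\]
Thus $\Nf(R,m)=O(R(R+m)^2)$, and $C_f$ is tractable.

To pass to relative error, we may assume that $f$ is not affine. Analyticity and convexity give
\[
f(x)-f'(1)(x-1)\ge c\min(1,|x-1|)^r
\]
for some integer $r$. If $P\ne Q$, some outcome has a likelihood ratio $x$ with $|x-1|\ge2^{-O(\ell)}$. Hence $C_f$ is either $0$ or at least $2^{-O(\ell)}$, and $m+O(\ell)$ binary places suffice.

The eleven generators are formed from $x$ and $1+x$ by half-integer powers, logarithms, sums and products. They are computable in polynomial time and satisfy the growth condition for $|\arg x|<\pi/2$. The same is true of their differences, which are convex by \cite{tan}.
\end{proof}

The theorem also covers differences of differences, to any depth, whenever the coefficients are rational and the resulting generator is convex.

\begin{example}
A tractable generator can be irregular everywhere. Let
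\[
f(x)=(x-1)\ln x+\frac15\sum_{k\ge1}5^{-k}\big(\cos(2^k\ln x)-1\big).
\]
Then $x^2f''(x)\ge x+1-\frac{14}{15}>0$. By Hardy's theorem on the Weierstrass function \cite{har}, $f''$ is nowhere differentiable. Nevertheless
\[
C_f=J+\frac15\sum_{k\ge1}5^{-k}\big(\re B_{\ii2^k}-1\big)
\]
is tractable, since $O(m)$ terms suffice.
\end{example}

\subsection*{Group 2: Intractable Measures}

\begin{theorem}\label{kink}
Suppose that $f$ satisfies the standing assumption and fails to be differentiable at some point of $(0,\infty)$. Then $C_f$ is not tractable, even on binary product pairs, unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
Fix $R$ so that the point lies in $(e^{-R},e^R)$. Then $\psi_R''$ is a finite signed measure with an atom. Its Fourier coefficients $-4\pi^2j^2a_j$ are bounded. By Wiener's theorem \cite{kat}, the mean of their squared moduli over $|j|\le\Omega$ tends to the sum of the squared masses of the atoms, which is positive.

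For all large $\Omega$, at least $c\,\Omega$ indices therefore satisfy $|a_j|\ge c\,\Omega^{-2}$. Thus $\Nf(R,m)\ge c\,2^{m/2}$ for all large $m$. Condition (\ref{many}) holds with $m=14d+O(1)$. If $C_f$ is tractable on binary pairs, Theorem \ref{test} places 3-SAT in RP.
\end{proof}

When the singularities are isolated, sparsity forces a classical regularity condition.

\begin{theorem}\label{iso}
Put $\varphi(t)=f(e^t)$. Let $S\subset\mathbb R$ be finite, and let $\rho(t)=\min(1,\operatorname{dist}(t,S))$. Suppose that on each bounded interval there is $C$ with
\begin{equation}\label{deg}
|\varphi^{(k)}(t)|\le\big(Ck/\rho(t)\big)^{Ck}\qquad(k\ge1,\ t\notin S).
\end{equation}
If $f$ is sparse, then $\varphi$ is infinitely differentiable, and on each bounded interval it satisfies a Gevrey bound $|\varphi^{(k)}|\le(Ck)^{Ck}$, $k\ge1$. Under ETH, the same conclusion holds whenever $C_f$ is tractable.
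\end{theorem}

\begin{proof}
We use an uncertainty argument of the kind in \cite{ds}. Fix $R$ and let constants depend on it. By Leibniz's rule, $\psi=\psi_R$ satisfies (\ref{deg}) with a finite set $S'$ on the circle.

Let $k$ be large. By sparsity and (\ref{tail}), there is a trigonometric polynomial $p$ with at most $n=k^{C_1}$ terms and $\|\psi-p\|_\infty\le4^{-k}$. Put $\rho_0=1/(8n(|S'|+1))$. The set $Z$ of points within $2\rho_0$ of $S'$ has measure at most $1/(2n)$.

Write $\nabla g(u)=g(u+\eta)-g(u)$, where $0<\eta\le k^{-C_2}$. If $C_2$ is large enough, then $k\eta\le\rho_0$, and outside $Z$
\[
|\nabla^k\psi|\le\eta^k(Ck/\rho_0)^{Ck}\le2^{-k}.
\]
So $q=\nabla^kp$ satisfies $|q|\le2^{1-k}$ outside $Z$. As $q$ has at most $n$ terms,
\[
\|q\|_\infty\le n\|q\|_1\le\tfrac12\|q\|_\infty+n2^{1-k}.
\]
It follows that $\|\nabla^k\psi\|_\infty\le(4n+1)2^{-k}\le1$.

For $|j|\ge k^{C_2}$ choose $\eta=1/(2|j|)$. The $j$-th Fourier coefficient of $\nabla^k\psi$ is then $(-2)^ka_j$, so $|a_j|\le2^{-k}$. Hence $|a_j|\le2^{1-|j|^{1/C_2}}$ for all large $|j|$. Differentiating the Fourier series gives the Gevrey bound on $[-R,R]$. The last assertion follows from Theorem \ref{main}.
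\end{proof}

By Cauchy's estimates, (\ref{deg}) holds if $\varphi$ extends holomorphically to the discs of radius $\rho(t)/2$ about the points $t\notin S$, with a uniform bound for bounded $t$. This is the case in both examples below, with $S=\{0\}$.

\begin{example}
Let $\alpha\ge1$ be rational. Under ETH, the divergence $\sum_i|p_i-q_i|^\alpha q_i^{1-\alpha}$ is tractable if and only if $\alpha$ is an even integer. For even $\alpha$ the generator is a polynomial. For other $\alpha$ it is not infinitely differentiable at $1$, and Theorem \ref{iso} applies.
\end{example}

\begin{example}
Infinite differentiability does not suffice. Let $g(t)=\exp(-\ln^2|t|)$ and $g(0)=0$. Since $g'$ and $g''$ are bounded, the function
\[
f(x)=(x-1)\ln x+\varepsilon g(\ln x)
\]
is convex for small rational $\varepsilon>0$. It is infinitely differentiable and computable in polynomial time. All derivatives of $g$ vanish at $0$. A Gevrey bound and Taylor's formula would therefore give $g(t)\le\exp(-|t|^{-c})$ near $0$, which is false. Under ETH, $C_f$ is not tractable.
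\end{example}

\end{document}
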